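# Bounds on the Critical Mask Volume for Inpainting via Universal Shearlet Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how small a mask must be for $\ell^1$ shearlet inpainting to recover the $j$th frequency band of every smooth, compactly supported image on $\mathbb R^D$. We consider universal shearlets with $j\alpha_j=\alpha j+O(1)$, $0<\alpha<2$, and put $\sigma=(2+(D-1)\alpha)/4$. For measurable masks, the critical volume $4^{-\kappa^* j}$ satisfies
$$D+\lfloor\sigma\rfloor\,\frac{2-\alpha}{\alpha}\le\kappa^*\le D+\sigma\,\frac{2-\alpha}{\alpha},$$
which determines the exponent whenever $\sigma$ is an integer. For convex masks and $\sigma\le1$, the exponent is $D$. For classical shearlets in three dimensions, the critical volume is therefore $2^{-6j}$ for convex masks, but $2^{-8j+o(j)}$ for general ones. On our extremal masks the relative $L^2$ error of every minimizer diverges, although filling the mask with zeros gives an error tending to zero. In the plane, we disprove a recovery theorem of Amiri and Kamyabi-Gol for box masks and give its sharp replacement.

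**Keywords** Inpainting · $\ell^1$ Minimization · Shearlets · Exact recovery · Riesz products

**Mathematics Subject Classification** 42C40 · 42C15 · 65J22 · 94A12

## 1 Introduction

A common way to restore a missing part of an image is to choose the completion whose frame coefficients have the least $\ell^1$ norm [6]. King, Kutyniok and Zhuang [11] analyzed this method for a line singularity in the continuum. Genzel and Kutyniok [7] extended the analysis to universal shearlets, and Amiri and Kamyabi-Gol [2] carried it to higher dimensions. Curved singularities are treated in [9], and mixtures of cartoon and texture in [3]. These guarantees are sufficient conditions for signals with a prescribed structure. The negative result in [11] concerns wavelet thresholding.

One statement in [2] is of a different kind. Its Theorem 4 takes an arbitrary $w\in C_c^\infty(\mathbb R^2)$, with band-pass components $w_j$ at frequency $N=4^j$, and restricts only the area of a box mask. It asserts that the relative error decays rapidly if this area is $o(2^{-(2+\alpha_j+\varepsilon)j})$ for some $\varepsilon>0$. We study how far a guarantee based on volume alone can go, in any dimension. Throughout, we assume $j\alpha_j=\alpha j+O(1)$ with $0<\alpha<2$.

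The natural benchmark is the volume $N^{-D}$ of a resolution cell. By the uncertainty principle of Donoho and Stark [5], a linear method stably recovers $w_j$ whenever the mask has volume at most $\frac12N^{-D}$. Related conditions govern Logan's phenomenon and the large sieve [4, 5]; see [1] for a wavelet version.

The comparison with this benchmark depends on $\sigma=(2+(D-1)\alpha)/4$. For convex masks and $\sigma\le1$, Theorem 2 shows that shearlet inpainting attains it. This range includes every $\alpha$ in the plane, where it follows that [2, Theorem 4] is true precisely when $\varepsilon\ge2-\alpha$.

For general masks the benchmark is missed by a power of $N$ whenever $\sigma\ge1$, and also in the plane when $\alpha>2/3$. Theorem 3, our main result, constructs Cantor-type masks on which the minimizer adds an artifact with far more energy than the whole signal. Theorem 1 is a recovery guarantee for all measurable masks. The two exponents match when $\sigma$ is an integer, which includes classical shearlets in three dimensions. For other $\sigma$ a gap of less than $(2-\alpha)/\alpha$ remains.

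Several tools are borrowed. Lemma 1 is a dual form of the null space, or concentration, argument in [11]. The cutoffs in Theorem 1 follow Harvey and Polking [10]. The averaging in Lemma 4 is in the spirit of Seeley's extension operator [12], and the examples are variants of Riesz products [13].

Section 2 gives abstract criteria for success and failure. Section 3 contains the frame estimates and the recovery theorems. Section 4 constructs the Cantor-type masks, and Sect. 5 compares the resulting thresholds.

## 2 Abstract Criteria for Inpainting via $\ell^1$ Minimization

Let $\Psi=(\psi_i)_{i\in I}$ be a Parseval frame for $L^2(\mathbb R^D)$ with $\sup_i\|\psi_i\|_1<\infty$. For $f\in L^2$ and $G\in L^\infty$, write
$$\|f\|_\Psi=\sum_i|\langle f,\psi_i\rangle|,\qquad \|G\|_*=\sup_i|\langle G,\psi_i\rangle|.$$
The sum restricted to $\Lambda\subset I$ is denoted by $\|f\|_\Lambda$.

Given a measurable mask $M$ and a signal with $\|f\|_\Psi<\infty$, the inpainting algorithm returns
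$$f^\star\in\operatorname{argmin}\{\|h\|_\Psi:\ h\in L^2,\ h=f\text{ a.e. outside }M\}.\tag{1}$$
Since $\|h\|_2\le\|h\|_\Psi$, a minimizer exists by weak compactness and Fatou's lemma. All our statements hold for every minimizer.

**Lemma 1** *Let $\|f\|_\Psi<\infty$, and let $\Lambda$ contain the indices of all nonzero coefficients of $f$.*

(a) *Suppose that for every finite sum $g=\sum_{i\in\Lambda}z_i\psi_i$ with $|z_i|\le1$ there is $G\in L^\infty$ with $G=g$ on $M$ and $\|G\|_*\le1/3$. Then $f^\star=f$.*

(b) *If $u\in L^2$ vanishes outside $M$ and $\|f-u\|_\Psi\le\varepsilon\|f\|_\Psi$, then $\|f^\star\|_\Psi\le\varepsilon\|f\|_\Psi$. Consequently,*
$$(1-\varepsilon)\|f\|_\Psi\le\|f^\star-f\|_\Psi\le(1+\varepsilon)\|f\|_\Psi.$$

*Proof* (a) The function $u=f^\star-f$ vanishes outside $M$, and its frame expansion converges in $L^1$. Hence $|\langle u,g\rangle|=|\langle u,G\rangle|\le\|u\|_\Psi/3$. Taking the supremum over $g$ gives $\|u\|_\Lambda\le\|u\|_\Psi/3$. Therefore
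$$\|f\|_\Psi\ge\|f+u\|_\Psi\ge\|f\|_\Psi-\|u\|_\Lambda+\|u\|_{\Lambda^c}\ge\|f\|_\Psi+\tfrac13\|u\|_\Psi,$$
and $u=0$.

(b) The function $f-u$ is feasible in (1). □

## 3 Exact Inpainting via Universal Shearlet Systems

### 3.1 The $D$-dimensional System and Its Basic Estimates

Fix $D\ge2$, $0<\alpha<2$, and a scaling sequence in the sense of [2, 7] with $j\alpha_j=\alpha j+O(1)$. An example is $\alpha_j=\lfloor\alpha j\rfloor/j$. Put
$$d=D-1,\qquad a=\frac\alpha2,\qquad \sigma=\frac{1+ad}{2},\qquad q=D-\sigma=\sigma+d(1-a).$$
Implicit constants may depend on the frame and on other fixed parameters, but not on the scale or the mask.

We recall the system of [2], which builds on [7, 8]. Its smooth corona function $W$ is supported in $\{1/16\le|\xi|_\infty\le1/2\}$ and satisfies
$$W=1\ \text{ on }\{1/8\le|\xi|_\infty\le1/4\},\qquad \sum_{j\ge0}W(4^{-j}\xi)^2\le1.\tag{2}$$
Its angular bump $\upsilon$ is smooth and supported in $[-1,1]$, with $\upsilon(0)=1$.

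At scale $S=4^j$, put $L=2^{(2-\alpha_j)j}\asymp S^{1-a}$. The directions are the vectors $l\in\mathbb Z^D$ with $|l|_\infty=L$, taken up to sign. After permuting and reflecting coordinates, we have $l_1=\dots=l_b=L$ and $|l_i|<L$ for $i>b$. With $\xi_*=\max(\xi_1,\dots,\xi_b)$, the corresponding window is
$$U(\xi)=W(\xi/S)\big(V(\xi)+V(-\xi)\big),\qquad V(\xi)=1_{\{\xi_*>0\}}\prod_{i=1}^D\upsilon\Big(L\frac{\xi_i}{\xi_*}-l_i\Big).$$
Define $\eta=B\xi$ by $\eta_1=\xi_1/S$ and $\eta_i=(L\xi_i-l_i\xi_1)/S$ for $i\ge2$. We call $\theta=\operatorname{supp}U$ a *tile*. Its shearlets are given by
$$\widehat\psi_{\theta,k}(\xi)=|\det(cB)|^{1/2}\,U(\xi)\,e^{-2\pi i\,ck\cdot B\xi},\qquad k\in\mathbb Z^D,$$
where $c=1$ for interior elements ($b=1$) and $c=2^{-d}$ for boundary elements ($b\ge2$).

Together with the integer translates of a band-limited Schwartz low-pass function, these form a Parseval frame $\Psi$ [2, Theorem 2]. We count the low-pass part as one more tile of scale $1$.

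Put $\omega_\theta=l/|l|$. The definition gives two geometric facts.

- **(G1)** On a directional tile $\theta$ of scale $S$, we have $|\xi|\asymp S$ and $\operatorname{dist}(\xi,\mathbb R\omega_\theta)\lesssim S^a$.
- **(G2)** A spherical cap of radius $\gamma\gtrsim S^{a-1}$ contains $\pm\omega_\theta$ for $O((\gamma S^{1-a})^d)$ tiles of scale $S$.

For $D\ge3$, a boundary window can have a crease where two pyramids meet. The next lemma therefore does not assume that these windows are smooth.

**Lemma 2** *For a tile $\theta$ of scale $S$,*
$$\|\psi_{\theta,k}\|_1\lesssim S^{-\sigma},\qquad \sup_x\sum_k|\psi_{\theta,k}(x)|\lesssim S^\sigma.\tag{3}$$
*Moreover, $\psi_{\theta,k}=\psi_{\theta,k}*K_\theta$ for a kernel satisfying*
$$|K_\theta(x)|\lesssim S^{2\sigma}(1+S^a|x|)^{-D-1}.\tag{4}$$

*Proof* The low-pass tile is immediate. For the others, we first show that $\|\check U\|_1\lesssim1$. This norm is invariant under linear changes of variable. We treat $W(\xi/S)V(\xi)$; the other half is identical.

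Put $\mu=\max(0,\eta_2,\dots,\eta_b)$. Then $\xi_*/S=\eta_1+\mu/L$, and this lies in $[1/16,1/2]$ on the support. The arguments of $\upsilon$ are
$$\frac{-\mu}{\eta_1+\mu/L}\quad(i=1),\qquad \frac{\eta_i-l_i\mu/L}{\eta_1+\mu/L}\quad(i\ge2).$$
Thus our function equals $\Gamma(\eta,\mu(\eta))$, where $\Gamma$ is supported in $[-2,2]^{D+1}$ and has uniformly bounded derivatives of each order. This settles the case $b=1$.

For $b\ge2$ and $|\eta|_\infty\le2$,
$$e^{2\pi it\mu}=e^{4\pi it}-2\pi it\int_0^2e^{2\pi its}\prod_{i=2}^b1_{[0,4]}(s-\eta_i)\,ds.$$
The Fourier transform of the integral in $(\eta_2,\dots,\eta_b)$ is bounded by a constant times
$$\Big(1+\Big|t-\sum_i y_i\Big|\Big)^{-1}\prod_i(1+|y_i|)^{-1}.$$
By Young's inequality this has bounded integral in $y$, because $(1+|\cdot|)^{-1}\in L^{b/(b-1)}(\mathbb R)$. So on the cube, $e^{2\pi it\mu}$ is the Fourier transform of a measure of total variation $O(1+|t|)$. Fourier inversion of $\Gamma$ in its last variable now gives $\|\check U\|_1\lesssim1$. Since $|\det B|\asymp S^{-2\sigma}$, the first bound in (3) follows.

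Let $\widehat K_\theta(\xi)=\chi(B\xi)$, where $\chi\in C_c^\infty$ equals $1$ on $[-2,2]^D$. Then (4) follows from $\|B\|\lesssim S^{-a}$. We also have $\sum_k|K_\theta(x-cB^Tk)|\lesssim S^{2\sigma}$. Convolving this with $|\psi_{\theta,0}|$ proves the second bound in (3). □

We will use the standard estimate
$$\|f*H_S\|_1\le C_AS^{-A}\sum_{|\beta|=A}\|\partial^\beta f\|_1\qquad(A\in\mathbb N_0),\tag{5}$$
where $H_S=S^DH(S\,\cdot)$ and $\widehat H\in C_c^\infty(\mathbb R^D\setminus\{0\})$. For $R\ge1$, put
$$[f]_R=\sum_{|\beta|\le D}R^{-|\beta|}\|\partial^\beta f\|_1.$$
From now on $N=4^j$, and $j$ is sufficiently large.

**Lemma 3**

(a) *For $f\in L^1$ and a tile of scale $S$, we have $\sum_k|\langle f,\psi_{\theta,k}\rangle|\lesssim S^\sigma\|f\|_1$. The sum over all tiles of that scale is $O(S^q\|f\|_1)$.*

(b) *For Schwartz $f$, we have $\|f\|_\Psi\lesssim R^q[f]_R$ and $\|f\|_*\lesssim R^\sigma[f]_R$.*

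(c) *Let $f$ be Schwartz and $0<t\le1/16$. If $|\widehat f(\xi',3N/16)|\gtrsim1$ for $|\xi'|_\infty\le tN$, then $\|f\|_\Psi\gtrsim t^dN^q$.*

*Proof* Part (a) follows from (3) and (G2).

For (b), take $\widehat H=1$ on $\operatorname{supp}W$. At scales $S>R$ we may replace $f$ by $f*H_S$. By (5), the bounds in (a) then hold with $\min\{1,(R/S)^D\}[f]_R$ in place of $\|f\|_1$. Since $0<\sigma,q<D$, summing or maximizing over $S$ proves (b).

For (c), the frame expansion and (3) give, at each of the stated frequencies $\xi$,
$$1\lesssim N^{-\sigma}\sum_{\theta\ni\xi}\sum_k|\langle f,\psi_{\theta,k}\rangle|.$$
Sum over those with $\xi'\in N^a\mathbb Z^d$. There are at least $(tN^{1-a})^d$ such points, and by (G1) each tile contains $O(1)$ of them. □

### 3.2 Masks of Arbitrary Shape

We use the image model of [2, Sect. 4] in dimension $D$:
$$w_j=w*F_j,\qquad \widehat F_j(\xi)=W(\xi/N),\qquad w\in C_c^\infty(\mathbb R^D).$$

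**Definition 1** A mask is *admissible at level $j$* if $w_j^\star=w_j$ for every $w\in C_c^\infty(\mathbb R^D)$. The *critical exponent* $\kappa^*$ is the infimum of those $\kappa$ for which, for all large $j$, every measurable mask of volume at most $N^{-\kappa}$ is admissible.

The nonzero coefficients of $w_j$ belong to the set $\Lambda$ of indices of scale $N/4$, $N$ or $4N$. A function $g$ as in Lemma 1(a) splits as $g=\sum_\theta g_\theta$ over the tiles of these scales. By (3), (G2) and Bernstein's inequality,
$$\operatorname{supp}\widehat g_\theta\subset\theta,\qquad \|g_\theta\|_\infty\lesssim N^\sigma,\qquad \|\partial^\beta g\|_\infty\lesssim N^{q+|\beta|}.\tag{6}$$
We also record the identity
$$q-\frac\sigma a=\frac{(1-a)(\sigma-1)}a.\tag{7}$$

**Theorem 1** *There is $c>0$ such that, for large $j$, every measurable mask with*
$$|M|\le cN^{-q-\min\{q,\,\sigma/a\}}$$
*is admissible. In particular, this holds if $|M|\le cN^{-D-\sigma(2-\alpha)/\alpha}$.*

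*Proof* We verify the hypothesis of Lemma 1(a). If $\sigma\le1$, the minimum equals $q$ by (7). In this case $G=g1_M$ works, because $\|G\|_*\le\|G\|_2\lesssim N^q|M|^{1/2}$.

Now let $\sigma>1$, so that $p:=\sigma/a<q<D$. Suppose $|M|\le\varepsilon^2N^{-p-q}$ with $0<\varepsilon<1$. Call a dyadic cube $Q$ of side $\ell$ *heavy* if
$$|M\cap Q|>\varepsilon N^{-q}\ell^p.$$
The sides of heavy cubes are at most $1/N$. They are also bounded below, because $p<D$. Let $n_\ell$ be the number of maximal heavy cubes of side $\ell$, and let $E_\ell$ be their union. Maximal heavy cubes are disjoint, so
$$\sum_\ell n_\ell(N\ell)^q\le\sum_\ell n_\ell(N\ell)^p\le\varepsilon.\tag{8}$$

By mollification, choose $0\le\chi_\ell\le1$ equal to $1$ on $E_\ell$, with $|\operatorname{supp}\chi_\ell|\lesssim n_\ell\ell^D$ and $|\partial^\beta\chi_\ell|\lesssim\ell^{-|\beta|}$. Define
$$\phi_\ell=\chi_\ell\prod_{\ell'>\ell}(1-\chi_{\ell'}),\qquad G_1=\sum_\ell g\phi_\ell,\qquad G_2=g1_M\prod_\ell(1-\chi_\ell).$$
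Then $G_1+G_2=g$ on $M$.

Since $\sum_{\ell'\ge\ell}1/\ell'\le2/\ell$, the Leibniz rule gives $|\partial^\beta\phi_\ell|\lesssim\ell^{-|\beta|}$. Hence $[g\phi_\ell]_{1/\ell}\lesssim N^qn_\ell\ell^D$ by (6). Lemma 3(b) and (8) yield
$$\|G_1\|_*\lesssim\sum_\ell n_\ell N^q\ell^{D-\sigma}\le\varepsilon.$$

The function $G_2$ vanishes on every heavy cube, and $|G_2|\lesssim N^q1_M$. Thus $\int_Q|G_2|\lesssim\varepsilon\ell^p$ for every dyadic cube $Q$ of side $\ell$. For a tile of scale $S$, partition space into dyadic cubes of side comparable to $S^{-a}$. Lemma 2 gives
$$|\langle G_2,\psi_{\theta,k}\rangle|\lesssim S^{-\sigma}\sup_y\int|G_2(x)|\,|K_\theta(x-y)|\,dx\lesssim\varepsilon S^{\sigma-ap}=\varepsilon.$$
For small $\varepsilon$ we obtain $\|G_1+G_2\|_*\le1/3$. The last assertion follows from $q+\sigma/a=D+\sigma(2-\alpha)/\alpha$. □

### 3.3 Boxes and Convex Masks

When $\sigma\le1$, it suffices for the mask to be thin in one direction, whatever its volume.

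**Lemma 4** *Let $\sigma\le1$. There is $c>0$ such that, for large $j$, every measurable subset of a slab $\{x:|e\cdot x-t_0|\le c/N\}$, with $|e|=1$ and $t_0\in\mathbb R$, is admissible.*

*Proof* We extend each $g_\theta$ from the slab by averaging affine images of it.

*Step 1: an averaging kernel.* Take a smooth probability density $\zeta$ supported in $(-1/8,1/8)$. Its Fourier transform has no zero on $[-1,1]$. Choose a smooth $4$-periodic function $P$ of mean zero with $P=1/\widehat\zeta$ on $[-1,1]$, and put $\widehat h_0=P\widehat\zeta$. Then $h_0$ is a Schwartz function, and it is a sum of multiples of $\zeta(\cdot-i/4)$ with $i\in\mathbb Z\setminus\{0\}$. So $h_0$ vanishes on $[-1/8,1/8]$, while $\widehat h_0=1$ on $[-1,1]$.

For an integer $J$ to be fixed later, set
$$h(b)=\frac1J\sum_{i=5}^{J+4}2^{-i}h_0(2^{-i}b).$$
Then
$$h=0\text{ on }[-4,4],\qquad \widehat h=1\text{ on }[-2^{-J-4},2^{-J-4}],\qquad |h(b)|\le\frac{C}{J|b|},\tag{9}$$
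with $C$ independent of $J$.

*Step 2: the extension.* Put $z=e\cdot x-t_0$ and
$$g_{\theta,b}(x)=g_\theta(x+bz\,\omega_\theta),\qquad G=\sum_\theta\int h(b)\,g_{\theta,b}\,db.$$
The function $G$ is bounded. By Fourier inversion,
$$G(x)=\sum_\theta\int\widehat g_\theta(\xi)\,e^{2\pi ix\cdot\xi}\,\widehat h(-z\,\xi\cdot\omega_\theta)\,d\xi.$$
Hence $G=g$ on the slab if $c$ is small in terms of $J$.

Fix a tile $\theta'$ of scale $S$. By (3) and (6),
$$|\langle g_{\theta,b},\psi_{\theta',k}\rangle|\lesssim(N/S)^\sigma.\tag{10}$$
This inner product vanishes unless $\xi+b(\xi\cdot\omega_\theta)e\in\theta'$ for some $\xi\in\theta$. Let $I_\theta$ be the set of $b$ with $|b|\ge4$ for which such a $\xi$ exists.

*Step 3: counting.* We claim that
$$|b|\asymp S/N\ \text{ on }I_\theta,\qquad \sum_\theta|I_\theta|\lesssim(S/N)^{2\sigma}.\tag{11}$$
Let $b\in I_\theta$, and write $\omega=\omega_\theta$, $\omega'=\omega_{\theta'}$ and $\gamma=S^a/N$. By (G1), the point $\xi+b(\xi\cdot\omega)e$ equals $t(\omega+be)+O(N^a)$ with $|t|\asymp N$. Thus $S\asymp N|b|$, and for some real $s$,
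$$\omega+be=s\omega'+O(\gamma).$$

Use the subscripts $e$ and $\perp$ for components along and orthogonal to $e$. Since $\gamma/|b|\asymp S^{a-1}$ is small, we have $|s\omega'_e|\ge|b|/2\ge|s\omega'_\perp|$. So the vector $y=\omega'_\perp/\omega'_e$, which depends only on $\theta'$, satisfies $|y|\le1$ and
$$\omega_\perp=(b+\omega_e)y+O(\gamma).\tag{12}$$

Put $r=|y|S/N$. By (12), $\omega$ lies within $O(r+\gamma)$ of $\pm e$, and within $O(\gamma)$ of a fixed great circle through $e$. These directions can be covered by $O(1+r/\gamma)$ caps of radius $O(\gamma)$. By (G2), the number of nonempty sets $I_\theta$ is
$$O\big((1+r/\gamma)(S/N)^{ad}\big).$$
For each of them, (12) also gives
$$|I_\theta|\lesssim\min\{S/N,\ \gamma/|y|\}\lesssim\frac{S/N}{1+r/\gamma}.$$
Since $1+ad=2\sigma$, this proves (11).

Only scales $S\gtrsim N$ contribute. Combining (9), (10) and (11), we get
$$|\langle G,\psi_{\theta',k}\rangle|\lesssim J^{-1}(S/N)^{\sigma-1}\lesssim J^{-1}.$$
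Fix $J$ large and apply Lemma 1(a). □

For the negative results, we need to place examples from all levels in a single image. Call a sequence $(r_j)$ *negligible* if $\|\partial^\beta r_j\|_1=O(N^{-A})$ for all $\beta$ and $A$. For a negligible sequence of Schwartz functions, $\|r_j\|_2$ and $\|r_j\|_\Psi$ also decay faster than every power of $N$.

**Lemma 5** *For large $j$, let $f_j$ be Schwartz functions with $\|f_j\|_1\lesssim1$ and spectrum in $\{N/8\le|\xi|_\infty\le N/4\}$. Let $b_j$ be real smooth functions supported in the unit ball, with $b_j-f_j$ negligible. Then there are a real $w\in C_c^\infty$ and numbers $c_j>0$ such that $w_j/c_j-f_j$ is negligible.*

*Proof* For any choice of $0<c_i\le1$, the function $r=\sum_ic_i(b_i-f_i)$ satisfies $\|\partial^\beta r\|_1\le C_\beta$, with constants independent of that choice. By (5), $\|r*F_j\|_1\le\varepsilon_j$ for a sequence $\varepsilon_j$ that is independent of $(c_i)$ and decays faster than every power of $N$.

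Choose $c_j=\min\{1,\varepsilon_j^{1/2}+2^{-j^2}\}$ and $w=\sum_ic_ib_i$. Since $\|\partial^\beta b_j\|_1\lesssim N^{|\beta|}$, the series converges in $L^1$ with all derivatives. Hence $w\in C_c^\infty$.

By (2), $w_j=c_jf_j+r*F_j$. The quotient $\varepsilon_j/c_j$ decays faster than every power of $N$, so $r*F_j/c_j$ is negligible by Bernstein's inequality. □

**Theorem 2** *There are $c,C>0$ such that the following hold for large $j$.*

(a) *If $\sigma\le1$, every bounded convex mask of width at most $c/N$, or of volume at most $cN^{-D}$, is admissible.*

(b) *For every $\sigma$, no mask containing a ball of radius $C/N$ is admissible. In particular, no bounded convex mask of width greater than $2DC/N$ is admissible.*

(c) *For every $\sigma$ and $0<\varepsilon<1$, there is a single real $w\in C_c^\infty$ such that the masks $[-N^{\varepsilon-1},N^{\varepsilon-1}]^D$ give*
$$\frac{\|w_j^\star-w_j\|_\Psi}{\|w_j\|_\Psi}\to1.$$

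*Proof* By John's ellipsoid theorem, a convex body of width $h$ contains a ball of radius $h/(2D)$. Thus (a) follows from Lemma 4, and the second assertion of (b) follows from the first.

Fix a real Schwartz function $f$ with spectrum in $\{1/8\le|\xi|_\infty\le1/4\}$ and $\widehat f(0,3/16)=1$. Fix a real smooth cutoff $\chi$ supported in the open unit ball and equal to $1$ near $0$. For a ball with center $x_0$ and radius $C/N$, put
$$f_j(x)=N^Df(N(x-x_0)),\qquad b_j(x)=f_j(x)\,\chi\big(N(x-x_0)/C\big).$$
Lemma 3(c) gives $\|f_j\|_\Psi\gtrsim N^q$. The quantity $[f_j-b_j]_N$ does not depend on $j$ and tends to $0$ as $C\to\infty$.

For (b), take $w=b_j$. Then $w_j=f_j-(f_j-b_j)*F_j$. By Lemma 3(b), both $\|w_j-f_j\|_\Psi$ and $\|w_j-b_j\|_\Psi$ are arbitrarily small multiples of $N^q$ when $C$ is large. Lemma 1(b), with $u=b_j$, shows that $w_j^\star\ne w_j$.

For (c), take $x_0=0$ and replace $C$ by $N^\varepsilon$. Then $f_j-b_j$ is negligible. Apply Lemma 5, and then Lemma 1(b) with $u=c_jb_j$. □

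**Corollary 1** *Let $D=2$ and $\varepsilon>0$, and consider box masks of area $o(2^{-(2+\alpha_j+\varepsilon)j})$. If $\varepsilon\ge2-\alpha$, every $w_j$ is recovered exactly for large $j$. If $\varepsilon<2-\alpha$, there are an image $w\in C_c^\infty$ and such masks, centered at the origin, for which the relative error in $\|\cdot\|_\Psi$ tends to $1$.*

*Proof* In the plane $\sigma<1$. In the first case the area is $o(N^{-2})$, so Theorem 2(a) applies. In the second case, use Theorem 2(c) with a parameter smaller than $(2-\alpha-\varepsilon)/4$. □

Thus [2, Theorem 4] is false as stated. Its proof estimates the absolute error, but for smooth $w$ the denominator $\|w_j\|_\Psi$ also decays rapidly. This objection does not apply to the hyperplane model of [2, Theorem 3].

## 4 Inpainting with Cantor-type Masks

We now construct inadmissible masks that can have much less volume than a resolution cell. The signal is an elongated wave packet that oscillates along its long axis. Its spectrum meets many tiles, so its norm $\|\cdot\|_\Psi$ is large. We multiply it by successively finer periodic gratings parallel to that axis. Each grating shrinks the support, while the new frequencies meet few tiles.

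Fix integers $1\le m\le d$ and $n\ge1$. Put $\delta=\max\{m-\sigma,0\}$, assume $n\delta<1$, and define
$$\kappa_{m,n}=D+\frac{1-a}{1+an}\Big(mn-m\delta\,\frac{n(n+1)}2-1\Big).\tag{13}$$
We use $n$ gratings in each of $m$ variables. The parameters are
$$\rho=N^{(1-a)/(1+an)},\qquad \tau=N^{\varepsilon'},\qquad T_\nu=N\rho^\nu,\qquad s_\nu=\tau^D\rho^{\nu\delta}\,T_{\nu-1}.$$
Here $0<\varepsilon'<a$ is so small that $\tau^{D+1}\le\rho^{1-n\delta}$. Consequently,
$$T_n^a=N/\rho,\qquad \tau s_\nu\le T_\nu\quad(1\le\nu\le n).\tag{14}$$

Let $\varphi$ be an even smooth probability density supported in $(-1/2,1/2)$. Set
$$\varphi_R(t)=\frac R\tau\,\varphi\Big(\frac{Rt}\tau\Big),\qquad P_\nu(t)=\frac1{s_\nu}\sum_{k\in\mathbb Z}\varphi_{T_\nu}\Big(t-\frac k{s_\nu}\Big).$$
The grating $P_\nu$ has mean $1$, and its bumps are disjoint by (14). Suppressing the index $j$, define
$$u_0(x)=\cos\Big(2\pi\frac{3N}{16}x_D\Big)\,\varphi_{N/\rho}(x_D)\prod_{i=1}^d\varphi_N(x_i),\qquad u_\nu(x)=u_{\nu-1}(x)\prod_{i=1}^mP_\nu(x_i).$$
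For large $j$, these functions are supported in the unit ball.

**Lemma 6** *We have $\|u_\nu\|_1\lesssim1$ for $0\le\nu\le n$. The support of $u_n$ lies in a finite union $M_j$ of axis-parallel boxes with*
$$|M_j|\lesssim\tau^{mn(D+1)+D}\,N^{-\kappa_{m,n}}.$$

*Proof* An interval of length $\tau/T_{\nu-1}$ meets $O(\tau s_\nu/T_{\nu-1})$ bumps of $P_\nu$. By induction, the support of $\varphi_NP_1\cdots P_\nu$ is covered by
$$O\Big(\prod_{\mu=1}^\nu\frac{\tau s_\mu}{T_{\mu-1}}\Big)$$
intervals of length $\tau/T_\nu$. The supremum of this function is at most a constant times
$$\frac{T_0}{\tau}\prod_{\mu=1}^\nu\frac{T_\mu}{\tau s_\mu}.$$
The product of the number of intervals, their length and this supremum is $O(1)$. This proves the $L^1$ bound.

For $\nu=n$, the total length of the intervals is $O(\tau^{n(D+1)+1}\rho^{\delta n(n+1)/2-n}/N)$. Use them in each of the first $m$ variables. Use one interval of length $\tau/N$ in each of the next $d-m$ variables, and one of length $\tau\rho/N$ in the last. The volume bound follows from (13). □

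To count tiles, we remove the Fourier tails. Let $\chi\in C_c^\infty((-1/16,1/16))$ be real and even, with $\chi=1$ on $[-1/32,1/32]$. Define $\widetilde\varphi_R$ by
$$\widehat{\widetilde\varphi}_R(\xi)=\widehat\varphi(\tau\xi/R)\,\chi(\xi/R).$$
Let $\widetilde P_\nu$ and $\widetilde u_\nu$ be obtained by replacing each $\varphi_R$ with $\widetilde\varphi_R$.

We have $\widetilde\varphi_R-\varphi_R=R\,E_\tau(R\,\cdot)$, where every Schwartz seminorm of $E_\tau$ is $O(\tau^{-A})$ for all $A$. All parameters are fixed positive powers of $N$. So each derivative of $\widetilde P_\nu-P_\nu$ is uniformly $O(N^{-A})$ for all $A$, and the product rule shows that
$$\widetilde u_\nu-u_\nu\ \text{ is negligible for }0\le\nu\le n.\tag{15}$$

**Proposition 1** *The function $f_j=\widetilde u_0$ has spectrum in $\{N/8\le|\xi|_\infty\le N/4\}$, and*
$$\|f_j\|_\Psi\gtrsim\tau^{-d}N^q,\qquad \|u_n-f_j\|_\Psi\lesssim\tau^{-D}N^q\log N.$$

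*Proof* On the spectrum of $f_j$ we have $|\xi'|_\infty\le N/16$ and $\big||\xi_D|-3N/16\big|\le N/(16\rho)$. This gives the first assertion. For $|\xi'|_\infty\le N/(4\tau)$,
$$\widehat f_j(\xi',3N/16)=\frac12\prod_{i=1}^d\widehat\varphi(\tau\xi_i/N)\ge2^{-D}.$$
The lower bound now follows from Lemma 3(c).

For the upper bound, fix $1\le\nu\le n$ and consider
$$\Delta_\nu=\widetilde u_\nu-\widetilde u_{\nu-1}=\widetilde u_{\nu-1}\Big(\prod_{i=1}^m\widetilde P_\nu(x_i)-1\Big).$$
By Lemma 6 and (15), $\|\Delta_\nu\|_1\lesssim1$.

The trigonometric polynomial $\widetilde P_\nu$ has constant term $1$, and its frequencies lie in $s_\nu\mathbb Z\cap[-T_\nu/16,T_\nu/16]$. Hence every $\xi$ in the spectrum of $\Delta_\nu$ satisfies
$$\begin{gathered}
(\xi_1,\dots,\xi_m)\in s_\nu(\mathbb Z^m\setminus\{0\})+[-T_{\nu-1},T_{\nu-1}]^m,\qquad |\xi|_\infty\le T_\nu,\\
|\xi_i|\le N\quad(m<i\le d),\qquad \big||\xi_D|-3N/16\big|\le N/\rho.
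\end{gathered}\tag{16}$$
Since $s_\nu/T_{\nu-1}\to\infty$, the largest coordinate is among the first $m$. Only scales $s_\nu\lesssim S\lesssim T_\nu$ occur. At these scales, (14) gives
$$S^a\lesssim N/\rho,\qquad 1/\rho\lesssim T_{\nu-1}/S.\tag{17}$$

We count the tiles of scale $S$ that meet (16). By symmetry, it suffices to treat the part where $|\xi_1|=|\xi|_\infty\asymp S$. By (G1) and (G2), the count is bounded, up to a constant, by the number of cubes of side $S^{a-1}$ needed to cover the slope vectors $(\xi_i/\xi_1)_{i=2}^D$. We cover each coordinate separately.

- For $2\le i\le m$, the slope lies in $[-1,1]$. This requires $O(S^{1-a})$ intervals.
- For $m<i\le d$, the slope is $O(N/S)$. By (17), this requires $O(N/S^a)$ intervals.
- For $i=D$, note that $\xi_1$ is within $T_{\nu-1}$ of one of $O(S/s_\nu)$ multiples of $s_\nu$. Once that multiple and the sign of $\xi_D$ are fixed, the slope varies by
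$$O\Big(\frac{N}{\rho S}+\frac{NT_{\nu-1}}{S^2}\Big)=O\Big(\frac{NT_{\nu-1}}{S^2}\Big).$$
By (17), $NT_{\nu-1}/S^2\gtrsim S^{a-1}$. So $O\big((N/S^a)\,T_{\nu-1}/s_\nu\big)$ intervals suffice in total.

By Lemma 3(a), the contribution of scale $S$ to $\|\Delta_\nu\|_\Psi$ is therefore at most a constant times
$$S^\sigma\,S^{(m-1)(1-a)}\Big(\frac N{S^a}\Big)^{D-m}\frac{T_{\nu-1}}{s_\nu}
=N^q\Big(\frac SN\Big)^{m-\sigma}\tau^{-D}\rho^{-\nu\delta}\lesssim\tau^{-D}N^q.$$
The equality uses $1+ad=2\sigma$, and the inequality uses $1\lesssim S/N\lesssim\rho^\nu$. Summing over the $O(\log N)$ scales and over $\nu$, and using (15), completes the proof. □

**Theorem 3** *Let $1\le m\le D-1$ and $n\ge1$ be integers with $n\max\{m-\sigma,0\}<1$, and let $\varepsilon>0$. There are a single real $w\in C_c^\infty(\mathbb R^D)$ and masks $M_j$, each a finite union of axis-parallel boxes, such that*
$$|M_j|\le N^{-\kappa_{m,n}+\varepsilon}$$
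*for large $j$, and every choice of minimizers satisfies*
$$\frac{\|w_j^\star-w_j\|_\Psi}{\|w_j\|_\Psi}\to1.\tag{18}$$
*Moreover, for large $j$,*
$$\frac{\|w_j^\star-w_j\|_2}{\|w_j\|_2}\ge\big(N^D|M_j|\big)^{-1/2},\qquad \frac{\|1_{M_j}w_j\|_2}{\|w_j\|_2}\le\big(N^D|M_j|\big)^{1/2}.\tag{19}$$

The second quotient in (19) is the relative error made by filling the mask with zeros.

*Proof* Take the masks of Lemma 6, with $\varepsilon'$ small enough to give the volume bound. By (15), Lemma 5 applies to $f_j=\widetilde u_0$ and $b_j=u_0$. It provides $w$ and $c_j$ such that $f-f_j$ is negligible, where $f=w_j/c_j$. Problem (1) is homogeneous, so we may work with $f$.

Proposition 1 gives
$$\|f\|_\Psi\gtrsim\tau^{-d}N^q,\qquad \frac{\|f-u_n\|_\Psi}{\|f\|_\Psi}\lesssim\frac{\log N}{\tau}\to0.$$
Since $u_n$ is supported in $M_j$, Lemma 1(b) proves (18). It also gives $\|f^\star\|_\Psi=o(\|f\|_\Psi)$.

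All nonzero coefficients of $f$ lie in $\Lambda$, and $f^\star-f$ vanishes outside $M_j$. By Lemma 3(a) and the Cauchy–Schwarz inequality,
$$\tau^{-d}N^q\lesssim\|f\|_\Psi-\|f^\star\|_\Psi\le\|f^\star-f\|_\Lambda\lesssim N^q|M_j|^{1/2}\|f^\star-f\|_2.$$
From the definition of $u_0$, we have $\|f\|_2\lesssim(N^D/(\rho\tau^D))^{1/2}$. Therefore
$$\frac{\|f^\star-f\|_2}{\|f\|_2}\gtrsim\rho^{1/2}\tau^{1-D/2}\big(N^D|M_j|\big)^{-1/2}.$$
The prefactor tends to infinity because $\rho\ge\tau^{D+1}$. This proves the first inequality in (19).

Finally, the spectrum of $w_j$ lies in a cube of volume $N^D$. Hence $\|w_j\|_\infty\le N^{D/2}\|w_j\|_2$, which gives the second inequality. □

## 5 Comparison of the Thresholds

**Corollary 2** *For $D\ge2$, $0<\alpha<2$ and $j\alpha_j=\alpha j+O(1)$,*
$$D+\lfloor\sigma\rfloor\,\frac{2-\alpha}\alpha\le\kappa^*\le D+\sigma\,\frac{2-\alpha}\alpha.$$
*The bounds coincide when $\alpha=(4m-2)/(D-1)$ for an integer $1\le m<D/2$. In the plane, $\kappa^*>2$ whenever $\alpha>2/3$, and $21/10\le\kappa^*\le5/2$ when $\alpha=1$.*

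*Proof* The upper bounds come from Theorem 1. If $\sigma<1$, the general lower bound is Theorem 2(b). If $\sigma\ge1$, take $m=\lfloor\sigma\rfloor$ in Theorem 3. Then $\delta=0$, and $\kappa_{m,n}\to D+m(1-a)/a$ as $n\to\infty$. The stated values of $\alpha$ are exactly those for which $\sigma$ is an integer.

In the plane, take $m=1$, so that $\delta=(2-\alpha)/4$. For $n=2$, the bracket in (13) equals $1-3\delta$, which is positive when $\alpha>2/3$. For $\alpha=1$, we have $\kappa_{1,3}=21/10$ and $2q=5/2$. □

The table lists critical volumes for classical shearlets, $\alpha=1$. The convex thresholds hold up to constants. The entries in the last column hold up to a factor $2^{o(j)}$.

| $D$ | Resolution cell | Convex masks | Measurable masks |
|---|---|---|---|
| $2$ | $2^{-4j}$ | $2^{-4j}$ | between $2^{-5j}$ and $2^{-4.2j}$ |
| $3$ | $2^{-6j}$ | $2^{-6j}$ | $2^{-8j}$ |
| $7,11,15,\dots$ | $2^{-2Dj}$ | not determined here | $2^{-(5D+1)j/2}$ |

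In three dimensions, for every small $\varepsilon>0$, there are an image and masks on which $\ell^1$ inpainting has relative $L^2$ error at least $2^{(1-\varepsilon)j}$, while zero filling has error at most $2^{-(1-\varepsilon)j}$. By the argument for (19), the known data determine every signal in this band stably, so the failure lies in the minimization principle.

These results concern the continuum problem (1). The masks of Sect. 4 have features far below the wavelength of the signal, and we make no claim about digital transforms that do not resolve them. The exact value of $\kappa^*$ for non-integer $\sigma$ remains open.
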